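\documentclass[12pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\sH}{\mathscr{H}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\Ea}{\mathcal{E}_\alpha}
\newcommand{\Aa}{\mathcal{A}_\alpha}

\title{A Short Proof for the Refined Solutions of Time Inhomogeneous
Optimal Stopping Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Yang identifies, at every starting point, the value function of a
time inhomogeneous optimal stopping problem with the solution of a variational
inequality for a time dependent Dirichlet form. It is proved here, under the
same hypotheses, from one weak limit in $L^2$ and the strong Markov property.
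Capacities, measures of finite energy and additive functionals are not needed.
The companion theorem on the zero-sum game is also proved without them, apart
from two regularity assertions, which are shown to be false as printed.
\end{abstract}

\section{Introduction}

Let $X$ be a time inhomogeneous diffusion, and let $Z_t=(s+t,X_{s+t})$ be its
time space process started at $z=(s,x)$. Fix a discount rate $\alpha>0$, and for
a function $u$ of time and space write
\[
Y_t(u)=e^{-\alpha t}u(Z_t),\qquad Y_\infty(u)=0 .
\]
Given rewards $g\le h$ and stopping times $\sigma,\tau$, the returns of the
optimal stopping problem and of the zero-sum game are
\begin{align*}
J_z(\sigma)&=E_zY_\sigma(g),\\
J_z(\tau,\sigma)&=E_z\big[Y_\sigma(g)I_{\sigma<\tau}
                 +Y_\tau(h)I_{\tau\le\sigma}\big].
\end{align*}
The question is whether their values are given by the solutions of the
corresponding variational inequalities. A solution is called \emph{refined} if
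this is so for every $z$.

For symmetric Markov processes, Nagai \cite{Nagai} answered the question for
optimal stopping and Zabczyk \cite{Zab} for the game, in both cases off a set of
zero capacity. Fukushima and Menda \cite{FM} removed that set when the
transition function is absolutely continuous. Oshima \cite{Osh06} treated time
inhomogeneous diffusions, again with an exceptional set. The later extensions to
semi-Dirichlet forms by Klimsiak \cite{Kl1,Kl2}, through reflected backward
equations, and by Ooi and Uemura \cite{OU} are also quasi-everywhere results.
For the purely probabilistic theory of the game see Ekstr\"om and Peskir
\cite{EP}.

The refined solution of the time inhomogeneous stopping problem is due to Yang
\cite[Theorem 3.1]{Yang}, who assumes absolute continuity and an $L^2$ bound on
the penalty terms. That proof starts from Oshima's theorem on the least
potential above $g$ and adds an estimate of the time derivatives of the
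penalized solutions. It then represents the solution by a measure of finite
energy, and the measure by a continuous additive functional in the strict sense,
quoting \cite[Theorem 5.1.6]{FOT} from the symmetric theory.

In this paper all four steps are removed. We pass to the limit in the penalty
terms rather than in the penalized solutions. The limit is a \emph{function}
$f\ge0$ that vanishes off the contact set. Its resolvent $R_\alpha f$ is defined
at every point from the outset, and the strong Markov property shows that it is
the value. The proof of the main theorem, Theorem \ref{stop}, is complete at the
end of Section \ref{secstop}.

The rest of the paper concerns the game, \cite[Theorem 3.2]{Yang}. Its statement
imposes the penalty bound on $g$ and $h$, while its proof uses the bound for an
infinite sequence of obstacles. Under the latter assumption a short proof is
given in Section \ref{secgame}. Section \ref{secfree} covers the printed
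assumptions, and in fact needs neither the bound nor the separability condition.
Two printed assertions cannot be recovered, as Section \ref{secex} shows. The
value need not be cofinely continuous at every point, and a bound on $g$ and $h$
alone does not place it in the space $\sW$.

The ingredients are classical. Solving an inequality from a bound on the penalty
is the monotonicity method of Brezis, Crandall and Pazy \cite{BCP}; for its use
in optimal stopping see \cite{BL,BM}. Writing the value as a potential carried
by the stopping set is familiar from Salminen \cite{Sal}, and absolute
continuity is used as in \cite{FM}. Our contribution is to observe that these
suffice for Yang's theorem.

\section{Time Dependent Dirichlet Form and Its Resolvent}

The setting is that of \cite{Osh06,Yang}. The state space $\mathbb X$ is a
locally compact separable metric space carrying a Radon measure $m$ of full
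support. The forms $(E^{(t)},F)$, $t\in\mathbb R$, are regular local symmetric
Dirichlet forms on $L^2(\mathbb X;m)$, measurable in $t$, and the norms they
induce on their common domain $F$ are uniformly equivalent. Put
$\mathbb Z=\mathbb R\times\mathbb X$, $d\nu=dt\,dm$, and
\[
\sH=L^2(\mathbb Z;\nu),\qquad \sF=L^2(\mathbb R;F),\qquad
\sW=\{u\in\sF:\partial_tu\in\sF'\}.
\]
The embeddings $\sF\subset\sH\subset\sF'$ are continuous and dense. The symbols
$(\cdot,\cdot)$ and $\|\cdot\|$ refer to $\sH$, and ``a.e.'' refers to $\nu$.
The form
\[
\Aa(u,v)=\int_{\mathbb R}E^{(t)}(u(t,\cdot),v(t,\cdot))\,dt+\alpha(u,v),
\qquad \Aa[u]=\Aa(u,u),
\]
is an equivalent inner product on $\sF$. The time dependent form is
\[
\Ea(u,v)=\begin{cases}
\Aa(u,v)-\langle\partial_tu,v\rangle,&u\in\sW,\ v\in\sF,\\
\Aa(u,v)+\langle\partial_tv,u\rangle,&u\in\sF,\ v\in\sW.
\end{cases}
\]
By integration by parts in $t$ the two expressions agree on $\sW\times\sW$, and
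\begin{equation}\label{energy}
\Ea(u,u)=\Aa[u]\ge\alpha\|u\|^2,\qquad u\in\sW .
\end{equation}
For each $\alpha>0$ and $f\in\sH$ there is a unique $G_\alpha f\in\sW$ with
\begin{equation}\label{res}
\Ea(G_\alpha f,u)=(f,u),\qquad u\in\sF ,
\end{equation}
and $\|G_\alpha f\|\le\|f\|/\alpha$ by (\ref{energy}). The process $Z$ is
associated with the form, in the sense that
$R_\alpha f(z)=E_z\int_0^\infty Y_t(f)\,dt$ is a version of $G_\alpha f$. These
basic facts \cite[Chapter 6]{Osh13} are all that we use from the theory of
Dirichlet forms.

We also use the following textbook facts \cite[Chapter II]{BG}. Functions are
taken nearly Borel, and vanish at the cemetery if there is one. A function $u$
is \emph{finely continuous} exactly when $t\mapsto u(Z_t)$ is right continuous
$P_z$-a.s.\ for every $z$. A function $u\ge0$ is \emph{$\alpha$-excessive} if
$nR_{n+\alpha}u\uparrow u$ pointwise; an example is $R_\alpha f$ with $f\ge0$.
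Such a function is finely continuous, with values in $[0,\infty]$, and for
stopping times $S\le T$ it satisfies
\begin{equation}\label{super}
E_z[Y_T(u)\mid\mathcal F_S]\le Y_S(u).
\end{equation}
If $f$ is nonnegative or bounded, the strong Markov property gives Dynkin's
formula
\begin{equation}\label{dynkin}
Y_S(R_\alpha f)=E_z\Big[\int_S^TY_t(f)\,dt+Y_T(R_\alpha f)\,\Big|\,
\mathcal F_S\Big].
\end{equation}

Throughout the paper we assume the \emph{absolute continuity condition}
\begin{equation}\label{ac}
P_{(s,x)}(X_{s+t}\in\cdot\,)\ll m\ \text{ on }\mathbb X,
\qquad (s,x)\in\mathbb Z,\ t>0 .
\end{equation}

\begin{lemma}\label{every}
For every $z$ and every $\alpha>0$, $R_\alpha f(z)$ depends only on the
$\nu$-class of $f$. If $u,v$ are finely continuous and $u\le v$ a.e., then
$u\le v$ everywhere.
\end{lemma}
\begin{proof}
By (\ref{ac}) and Fubini's theorem, $Z$ spends zero time in any given $\nu$-null
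set, $P_z$-a.s. This proves the first claim. It also gives $u(Z_t)\le v(Z_t)$
for almost all $t$, and we let $t\downarrow0$ through such times.
\end{proof}

Finally, for $g\in\sH$ and $\epsilon>0$ the penalized equation is
\begin{equation}\label{pen}
g_\epsilon=G_\alpha f_\epsilon,\qquad
f_\epsilon=\epsilon^{-1}(g-g_\epsilon)^+ .
\end{equation}
By (\ref{res}) it is equivalent to
\begin{equation}\label{fix}
g_\epsilon=kG_{k+\alpha}(g\vee g_\epsilon),\qquad k=1/\epsilon .
\end{equation}
The right side is a contraction of $\sH$ with constant $k/(k+\alpha)$, so there
is exactly one solution.

\section{Refined Solutions of the Stopping Games}

\subsection{The Optimal Stopping Problem}\label{secstop}

The hypotheses of \cite{Yang} are as follows. The reward $g\in\sW$ is finely
continuous,
\begin{equation}\label{dom}
|g|\le\varphi\quad\text{for a finite $\alpha$-excessive function }\varphi\in\sW,
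\end{equation}
and for some constant $K$ the penalty terms in (\ref{pen}) satisfy
\begin{equation}\label{bound}
\sup_{\epsilon>0}\|f_\epsilon\|\le K\|g\| .
\end{equation}
The variational inequality asks for $e_g\in\sW$ such that $e_g\ge g$ a.e.\ and
\begin{equation}\label{vi}
\Ea(e_g,e_g)\le\Ea(e_g,u)\quad\text{for all }u\in\sW\text{ with }u\ge g
\text{ a.e.}
\end{equation}

\begin{lemma}\label{density}
Under (\ref{bound}), the inequality (\ref{vi}) has a unique solution, and
$g_\epsilon\to e_g$ in $\sF$ as $\epsilon\to0$. Moreover $e_g=G_\alpha f$, where
$\|f\|\le K\|g\|$ and
\begin{equation}\label{compl}
f\ge0,\qquad f\cdot(e_g-g)=0\quad\text{a.e.}
\end{equation}
\end{lemma}
\begin{proof}
Any sequence $\epsilon\to0$ has a subsequence along which $f_\epsilon$ converges
weakly in $\sH$ to some $f\ge0$ with $\|f\|\le K\|g\|$. Then
$g_\epsilon\to e:=G_\alpha f$ weakly in $\sH$, and
$g_\epsilon+\epsilon f_\epsilon\ge g$ gives $e\ge g$. Since $f_\epsilon$
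vanishes where $g_\epsilon\ge g$, we have
$(f_\epsilon,g_\epsilon)\le(f_\epsilon,g)$. Hence, by (\ref{energy}) and
(\ref{res}),
\begin{align*}
0\le\Aa[g_\epsilon-e]&=(f_\epsilon-f,\,g_\epsilon-e)\\
&\le(f_\epsilon,\,g-e)-(f,\,g_\epsilon-e)\ \longrightarrow\ -(f,\,e-g)\le0 .
\end{align*}
Therefore $f\cdot(e-g)=0$ a.e., and $g_\epsilon\to e$ in $\sF$ along the
subsequence. For $u\ge g$ we get $\Ea(e,u-e)=(f,u-g)\ge0$, which is (\ref{vi}).

If $e'$ is another solution, testing each against the other and adding gives
$\Ea(e-e',e-e')\le0$, so $e'=e$ by (\ref{energy}). In particular the limit does
not depend on the subsequence.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.1]{Yang}}]\label{stop}
Suppose that $g\in\sW$ is finely continuous and that (\ref{ac}), (\ref{dom}) and
(\ref{bound}) hold. Let $\tilde e_g=\lim_{n\to\infty}nR_{n+\alpha}e_g$ be the
$\alpha$-excessive regularization of the solution of (\ref{vi}), and put
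$B=\{\tilde e_g=g\}$ and $\sigma_B=\inf\{t>0:Z_t\in B\}$. Then $\tilde e_g$ is
finite and finely continuous, and
\[
\tilde e_g(z)=\sup_\sigma J_z(\sigma)=J_z(\sigma_B)
\qquad\text{for every }z\in\mathbb Z .
\]
\end{theorem}
\begin{proof}
Take a nonnegative Borel version of the function $f$ of Lemma \ref{density}, and
let $v=R_\alpha f$. This is an $\alpha$-excessive version of $e_g$, so it is
finely continuous. By Lemma \ref{every},
$nR_{n+\alpha}e_g=nR_{n+\alpha}v\uparrow v$ and $v\ge g$ at every point. Thus
$\tilde e_g=v$, and for every $z$ and $\sigma$ formula (\ref{dynkin}) gives
\begin{equation}\label{verify}
v(z)=E_z\int_0^\sigma Y_t(f)\,dt+E_zY_\sigma(v)\ \ge\ J_z(\sigma).
\end{equation}
Now take $\sigma=\sigma_B$. The integral term is at most
$R_\alpha(fI_{B^c})(z)$, which is zero by (\ref{compl}) and Lemma \ref{every}.
Since $v$ and $g$ are right continuous along the paths,
$Y_{\sigma_B}(v)=Y_{\sigma_B}(g)$. So (\ref{verify}) is an equality for
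$\sigma_B$. All these quantities are finite, because
$E_z|Y_\sigma(g)|\le\varphi(z)$ by (\ref{dom}) and (\ref{super}).
\end{proof}

\begin{remark}
The majorant $\varphi$ serves only to make the expectations finite. The proof is
unchanged if $\sigma_B$ is replaced by $\inf\{t\ge0:Z_t\in B\}$. By
(\ref{super}), the theorem also shows that $\tilde e_g$ is the least
$\alpha$-excessive majorant of $g$.
\end{remark}

\subsection{The Zero-sum Game}\label{secgame}

Let $g,h\in\sW$ be finely continuous. As in \cite{Yang}, suppose that there are
bounded $\alpha$-excessive functions $\varphi,v_1,v_2\in\sW$ with
\begin{equation}\label{sep}
|g|,|h|\le\varphi,\qquad g\le v_1-v_2\le h .
\end{equation}
The second requirement is the \emph{separability condition}. For a function $w$
between $g$ and $h$ put
\[
\hat\sigma=\inf\{t>0:w(Z_t)=g(Z_t)\},\qquad
\hat\tau=\inf\{t>0:w(Z_t)=h(Z_t)\}.
\]
We say that $w$ \emph{solves the game} if it is finely continuous,
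$g\le w\le h$, and
\begin{equation}\label{semi}
E_zY_{\hat\tau\wedge\sigma}(w)\le w(z)\le E_zY_{\tau\wedge\hat\sigma}(w)
\qquad\text{for all }z,\sigma,\tau .
\end{equation}
By right continuity, $Y_{\hat\sigma}(w)=Y_{\hat\sigma}(g)$ and
$Y_{\hat\tau}(w)=Y_{\hat\tau}(h)$. So (\ref{semi}) implies
$J_z(\hat\tau,\sigma)\le w(z)\le J_z(\tau,\hat\sigma)$. In other words,
$(\hat\tau,\hat\sigma)$ is a saddle point and
\[
w(z)=\sup_\sigma\inf_\tau J_z(\tau,\sigma)=\inf_\tau\sup_\sigma J_z(\tau,\sigma)
\qquad\text{for every }z\in\mathbb Z .
\]

The proof in \cite{Yang} uses the iteration of Bismut \cite{Bis} and Zabczyk
\cite{Zab},
\begin{equation}\label{iter}
\varphi_0=0,\qquad \psi_n=\tilde e_{\varphi_{n-1}-h},\qquad
\varphi_n=\tilde e_{\psi_n+g},
\end{equation}
and applies (\ref{bound}) to each of its obstacles. We first make the same
assumption.

\begin{theorem}\label{game}
Assume (\ref{ac}) and (\ref{sep}), and suppose that the successive obstacles in
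(\ref{iter}) satisfy (\ref{bound}) with a common constant $K$. Then the game is
solved by a function $w\in\sW$. It is the only element of $\sW$ between $g$ and
$h$ such that
\begin{equation}\label{vi2}
\Ea(w,w)\le\Ea(w,u)\quad\text{for all }u\in\sW\text{ with }g\le u\le h
\text{ a.e.}
\end{equation}
\end{theorem}
The class denoted by $\mathscr J$ in \cite{Yang} coincides with $\sW$.
\begin{proof}
We have $v_1-h\le v_2$ and $v_2+g\le v_1$. By Theorem \ref{stop} and induction,
the sequences (\ref{iter}) are therefore well defined and increasing, with
$0\le\varphi_n\le v_1$ and $0\le\psi_n\le v_2$. So they converge in $\sH$. Lemma
\ref{density} gives $\varphi_n=G_\alpha a_n$ and $\psi_n=G_\alpha b_n$, where
$a_n,b_n\ge0$ are bounded in $\sH$ and
\[
(a_n,\,\varphi_n-\psi_n-g)=0=(b_n,\,h-\varphi_{n-1}+\psi_n).
\]
The second factors here are nonnegative and converge strongly. Let $a,b\ge0$ be
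weak limits of $a_n,b_n$ along a subsequence. By Lemma \ref{every},
$R_\alpha a\le v_1$ and $R_\alpha b\le v_2$ everywhere. Hence
$w=R_\alpha a-R_\alpha b\in\sW$ is bounded and finely continuous, and in the
limit
\[
g\le w\le h,\qquad (a,w-g)=0=(b,h-w).
\]
The inequalities hold everywhere, again by Lemma \ref{every}.

Now $\Ea(w,u-w)=(a,u-g)+(b,h-u)\ge0$, which is (\ref{vi2}), and uniqueness
follows as in Lemma \ref{density}. As in Theorem \ref{stop}, $a$ contributes
nothing to (\ref{dynkin}) before $\hat\sigma$, and $b$ contributes nothing
before $\hat\tau$. This gives (\ref{semi}).
\end{proof}

\subsection{The Zero-sum Game without the Penalty Bound}\label{secfree}

If (\ref{bound}) is known only for $g$ and $h$, the densities $a,b$ need not
exist (Example \ref{exW}). We then penalize both obstacles at once, as in
Stettner \cite{Ste}, and control the error by smoothing them. Removing
separability by approximation of the obstacles goes back to \cite{Zab}. For
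bounded $u$ write
\[
u^{(n)}=nR_{n+\alpha}u,\qquad \|u\|_z=\sup_\sigma E_z|Y_\sigma(u)| .
\]
The majorant constructed in the next proof is standard in parabolic potential
theory \cite{Pierre,Osh13}.

\begin{lemma}\label{approx}
If $u\in\sW$ is bounded and finely continuous, then $\|u-u^{(n)}\|_z\to0$ for
every $z$.
\end{lemma}
\begin{proof}
Let $\eta>0$. The bounded elements of $\sH$ are dense in $\sF'$, so we can
choose one, $f$, for which $v=u-R_\alpha f$ satisfies
$|\Ea(v,\xi)|\le\eta\Aa[\xi]^{1/2}$ for all $\xi\in\sF$. In particular
$\Aa[v]\le\eta^2$. Let $v_\epsilon$ be the $\alpha$-excessive version of the
solution of (\ref{pen}) with obstacle $v$. Since
$\Ea(v_\epsilon,v-v_\epsilon)\ge0$,
\[
\Aa[v-v_\epsilon]\le\Ea(v,v-v_\epsilon)\le\eta\Aa[v-v_\epsilon]^{1/2},
\]
and so $\|v_\epsilon\|\le2\eta/\sqrt\alpha$. By (\ref{fix}) and Lemma
\ref{every} we have $v_{1/k}\ge v^{(k)}$, and $v^{(k)}\to v$ pointwise by fine
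continuity. The same applies to $-v$. By Fatou's lemma, the function
\[
p=\liminf_{k\to\infty}\big(v_{1/k}+(-v)_{1/k}\big)\ge|v|
\]
satisfies (\ref{super}) and $\|p\|\le4\eta/\sqrt\alpha$.

Let $c=\sup|u|$. Then $p\wedge c$ also satisfies (\ref{super}), and the identity
$u-u^{(n)}=R_{n+\alpha}f+v-v^{(n)}$ gives
$|u-u^{(n)}|\le n^{-1}\sup|f|+2(p\wedge c)$. Fix $r>0$. Applying (\ref{super})
from time $t$ to $\sigma\vee r$, and averaging over $t\in[0,r]$, we get
\[
E_z|Y_{\sigma\vee r}(u-u^{(n)})|\le n^{-1}\sup|f|+2r^{-1}R_\alpha(p\wedge c)(z).
\]
On the other hand,
$Y_S(u^{(n)})=E_z[\int_0^\infty ne^{-nt}Y_{S+t}(u)\,dt\mid\mathcal F_S]$, so
\[
E_z|Y_{\sigma\wedge r}(u-u^{(n)})|\le
E_z\sup_{s,t\le2r}|Y_s(u)-Y_t(u)|+2ce^{-nr}.
\]
The sum of the two right sides bounds $\|u-u^{(n)}\|_z$. First let $n\to\infty$.
Next let $\eta=2^{-j}\to0$; then $p\to0$ a.e., so $R_\alpha(p\wedge c)(z)\to0$
by Lemma \ref{every} and bounded convergence. Finally let $r\to0$ and use the
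fine continuity of $u$.
\end{proof}

\begin{theorem}\label{free}
Assume (\ref{ac}), and let $g\le h$ be bounded finely continuous functions in
$\sW$. Then the game is solved by a function $w\in\sF$, and
\begin{equation}\label{weak}
\Aa[w]\le\Ea(w,u)\quad\text{for all }u\in\sW\text{ with }g\le u\le h
\text{ a.e.}
\end{equation}
If $w\in\sW$, it is the unique solution of (\ref{vi2}).
\end{theorem}
\begin{proof}
\emph{Construction.} Put $\pi u=(u\vee g)\wedge h$. Like (\ref{fix}), the
equation $w_n=nR_{n+\alpha}\pi w_n$ has a unique solution in $\sH$, and by Lemma
\ref{every} one version satisfies it everywhere. Thus
$g^{(n)}\le w_n\le h^{(n)}$, and the resolvent equation gives
\[
w_n=R_\alpha f_n,\qquad f_n=n(\pi w_n-w_n)=n(g-w_n)^+-n(w_n-h)^+ .
\]
Given a stopping time $S$, let $T$ be the first time $t\ge S$ at which $Z_t$
lies in $\{w_n\le g\}\cup\{w_k\ge h\}$. On this set
$w_n-w_k\le|g-g^{(k)}|+|h-h^{(n)}|$, and off it $f_n-f_k\le0$. So (\ref{dynkin})
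yields
\[
\|(w_n-w_k)^+\|_z\le\|g-g^{(k)}\|_z+\|h-h^{(n)}\|_z .
\]
By Lemma \ref{approx}, $(w_n)$ is Cauchy for every $\|\cdot\|_z$. Hence it has a
pointwise limit $w$, with $g\le w\le h$, and $\|w_n-w\|_z\to0$ by Fatou's lemma.

Fix $z$. For finely continuous $u$, stopping when $|Y_t(u)|$ first exceeds
$\delta$ shows that $\delta P_z(\sup_t|Y_t(u)|>\delta)\le\|u\|_z$. Apply this to
the differences $w_n-w_k$. By the Borel--Cantelli lemma, along a subsequence
$Y_t(w_n)\to Y_t(w)$ uniformly in $t$, $P_z$-a.s. As $z$ is arbitrary, $w$ is
finely continuous.

\emph{The saddle point.} For $u=g,h,w$ and stopping times $T_j\to T$,
\begin{equation}\label{cont}
E_zY_{T_j}(u)\to E_zY_T(u).
\end{equation}
Indeed, by (\ref{dynkin}) this holds for $R_\alpha f$ with $f$ bounded, hence
for $g^{(n)},h^{(n)},w_n$, and it is preserved by limits in $\|\cdot\|_z$. For
$r,\delta>0$ let
\[
S_\delta=\inf\{t\ge r:Y_t(w-g)\le\delta\},\qquad
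T_n=\inf\{t\ge r:Y_t(w_n-g)\le0\}.
\]
Since $f_n(Z_t)\le0$ for $r\le t<T_n$, formula (\ref{dynkin}) gives
$E_zY_{\tau\wedge r}(w_n)\le E_zY_{\tau\wedge S_\delta\wedge T_n}(w_n)$. Along
the uniformly convergent subsequence, $T_n\ge S_\delta$ eventually, a.s. By
bounded convergence,
\begin{equation}\label{sub}
E_zY_{\tau\wedge r}(w)\le E_zY_{\tau\wedge S_\delta}(w).
\end{equation}
As $\delta\downarrow0$, $S_\delta$ increases to a time
$S\le D_r:=\inf\{t\ge r:w(Z_t)=g(Z_t)\}$. Since
$0\le Y_{S_\delta}(w-g)\le\delta$, (\ref{cont}) gives $E_zY_S(w-g)=0$, so
$S=D_r$ a.s. Also $D_r\downarrow\hat\sigma$ as $r\downarrow0$. Taking these two
limits in (\ref{sub}), by (\ref{cont}), proves the right half of (\ref{semi}).
The left half follows on replacing $(g,h,w)$ by $(-h,-g,-w)$.

\emph{The inequality.} If $u\in\sW$ and $g\le u\le h$, then $(f_n,u-w_n)\ge0$,
that is, $\Aa[w_n]\le\Ea(w_n,u)$. The right side is a bounded linear functional
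of $w_n\in\sF$. The choice $u=g$ shows that $(w_n)$ is bounded in $\sF$, so it
converges weakly there to its pointwise limit $w$. Weak lower semicontinuity
gives (\ref{weak}). If $w\in\sW$, this is (\ref{vi2}) by (\ref{energy}), and
uniqueness follows as before.
\end{proof}

\section{Stopping Games of Brownian Motion}\label{secex}

Two examples account for the assertions of \cite{Yang} that were left out above.
In both, $X$ is a Brownian motion, so (\ref{ac}) holds. Note first that every
obstacle $g=G_\alpha f$ with $f\in\sH$ satisfies (\ref{bound}) for some $K$.
Indeed, (\ref{fix}) gives $g_\epsilon\ge kG_{k+\alpha}g=g-G_{k+\alpha}f$, whence
\begin{equation}\label{smooth}
\|f_\epsilon\|\le\|kG_{k+\alpha}f\|\le\|f\| .
\end{equation}

\begin{example}[Cofine continuity can fail at a point]
Let $W$ be a standard Brownian motion in $\mathbb X=\mathbb R^3$. Put
$f(t,x)=1/|t|$ if $|x|^2<-t<1$, and $f=0$ otherwise. Then
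$\|f\|^2=\frac{4\pi}3\int_0^1r^{-1/2}dr<\infty$. The $\alpha$-excessive function
$g=R_\alpha f\in\sW$ vanishes for $t\ge0$, and for $a>0$
\[
g(-a,x)=\int_0^{a\wedge1}e^{-\alpha(a-r)}P(|x+W_{a-r}|^2<r)\,\frac{dr}r .
\]
The range $r>a/2$ contributes at most $\log2$, and for $r\le a/2$ the
probability is at most $C(r/a)^{3/2}$. So $g$ is bounded.

Take $h=\varphi=v_1=g$ and $v_2=0$. The only obstacles in (\ref{iter}) are $-g$,
$g$ and $0$. By (\ref{smooth}), Theorems \ref{stop} and \ref{game} apply, and
both value functions equal $g$. The dual process started at the origin is
$(-t,W_t)$, so cofine continuity there would force $Eg(-t,W_t)\to g(0,0)=0$ as
$t\downarrow0$. However, for $t\le1$, scaling gives
\[
Eg(-t,W_t)=\int_0^te^{-\alpha(t-r)}P(|W_{2t-r}|^2<r)\,\frac{dr}r
\ge e^{-\alpha}\int_0^1P(|W_{2-r}|^2<r)\,\frac{dr}r>0 .
\]
Thus the cofine continuity asserted in Corollary 3.3 and Theorem 3.2 of
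\cite{Yang} does not hold at every point.
\end{example}

\begin{example}[The value of the game need not lie in $\sW$]\label{exW}
Let $\mathbb X=\mathbb R/2\pi$ be the circle, with $m$ of total mass one. Choose
$\chi\in C_c^\infty(1,4)$ with $0\le\chi\le1$ and $\chi=1$ on $[2,3]$, and put
\[
\rho(t,x)=\sum_{j\ge1}j^{-1}\chi(-4^jt)\sin(2^jx).
\]
The terms have disjoint time supports in $(-1,0)$, so $\rho$ is continuous and
$|\rho|\le1$. The squared norms of $\sin(2^jx)$ in $F$ and $F'$ are of order
$4^j$ and $4^{-j}$. Hence the $j$th term and its time derivative have squared
norms $O(j^{-2})$ in $\sF$ and $\sF'$ respectively, and $\rho\in\sW$.

Choose smooth compactly supported functions $h\ge\gamma\ge0$ of $t$ alone with
\[
\operatorname{supp}\gamma\subset(1,4),\qquad
\gamma\ge2e^{3\alpha}\text{ on }[2,3],\qquad
h\ge1\text{ on }[-1,0],\qquad h(1)=0,
\]
and let $g=\rho+\gamma$. Then $|g|\le h=R_\alpha(\alpha h-h')$. So (\ref{sep})
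holds with $\varphi=v_1=R_\alpha[(\alpha h-h')^+]$ and
$v_2=R_\alpha[(\alpha h-h')^-]$.

By (\ref{smooth}), the obstacles $h$, $-h$ and $\gamma$ satisfy (\ref{bound}).
We check that $g$ does too. The $\alpha$-excessive version of $\gamma_\epsilon$
dominates $\gamma^{(1/\epsilon)}$, which tends to $\gamma$ uniformly. For small
$\epsilon$ it is therefore at least $e^{3\alpha}$ when $2\le t\le3$, and by
(\ref{super}) at least $1$ when $-1\le t\le0$. Then
$g\vee\gamma_\epsilon=\gamma\vee\gamma_\epsilon$, so by (\ref{fix}) the
obstacles $g$ and $\gamma$ have the same penalized solution and the same penalty
term. For the remaining $\epsilon$, use $f_\epsilon\le g^+/\epsilon$.

All the printed hypotheses of \cite[Theorem 3.2]{Yang} are thus satisfied. Let
$w$ be the value, given by Theorem \ref{free}. The choice $\sigma=\infty$ shows
that $w\ge0$, and so $w\ge\rho^+$. For starting times $s\in[0,1]$, the choice
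$\tau=1-s$ shows that $w(s,\cdot)=0$. Suppose that $w\in\sW$. Since $1\in F$,
the function $M(t)=\int w(t,x)\,m(dx)$ then belongs to $H^1(\mathbb R)$. It
vanishes on $[0,1]$, so $M(t)\le C|t|^{1/2}$ for almost all $t$. But
$M(t)\ge1/(\pi j)$ whenever $2\le-4^jt\le3$, which is a contradiction for large
$j$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BM} V. Barbu and C. Marinelli, Variational inequalities in Hilbert
spaces with measures and optimal stopping problems, \emph{Appl. Math. Optim.} 57
(2008), 237--262.

\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Applications of Variational
Inequalities in Stochastic Control}, North-Holland, 1982.

\bibitem{Bis} J.-M. Bismut, Sur un probl\`eme de Dynkin, \emph{Z. Wahrsch. Verw.
Gebiete} 39 (1977), 31--53.

\bibitem{BG} R. M. Blumenthal and R. K. Getoor, \emph{Markov Processes and
Potential Theory}, Academic Press, 1968.

\bibitem{BCP} H. Brezis, M. G. Crandall and A. Pazy, Perturbations of nonlinear
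maximal monotone sets in Banach space, \emph{Comm. Pure Appl. Math.} 23 (1970),
123--144.

\bibitem{EP} E. Ekstr\"om and G. Peskir, Optimal stopping games for Markov
processes, \emph{SIAM J. Control Optim.} 47 (2008), 684--702.

\bibitem{FM} M. Fukushima and K. Menda, Refined solutions of optimal stopping
games for symmetric Markov processes, \emph{Technology Reports of Kansai
University} 48 (2006), 101--110.

\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda, \emph{Dirichlet Forms and
Symmetric Markov Processes}, 2nd ed., de Gruyter, 2011.

\bibitem{Kl1} T. Klimsiak, Obstacle problem for evolution equations involving
measure data and operator corresponding to semi-Dirichlet form,
arXiv:1612.07274.

\bibitem{Kl2} T. Klimsiak, Non-semimartingale solutions of reflected BSDEs and
applications to Dynkin games, arXiv:1804.10880.

\bibitem{Nagai} H. Nagai, On an optimal stopping problem and a variational
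inequality, \emph{J. Math. Soc. Japan} 30 (1978), 303--312.

\bibitem{OU} T. Ooi and T. Uemura, Dynkin games for Markov processes associated
with semi-Dirichlet forms, arXiv:2304.11897.

\bibitem{Osh06} Y. Oshima, On an optimal stopping problem of time inhomogeneous
diffusion processes, \emph{SIAM J. Control Optim.} 45 (2006), 565--579.

\bibitem{Osh13} Y. Oshima, \emph{Semi-Dirichlet Forms and Markov Processes}, de
Gruyter, 2013.

\bibitem{Pierre} M. Pierre, Parabolic capacity and Sobolev spaces, \emph{SIAM J.
Math. Anal.} 14 (1983), 522--533.

\bibitem{Sal} P. Salminen, Optimal stopping of one-dimensional diffusions,
\emph{Math. Nachr.} 124 (1985), 85--101.

\bibitem{Ste} \L. Stettner, Zero-sum Markov games with stopping and impulsive
strategies, \emph{Appl. Math. Optim.} 9 (1982), 1--24.

\bibitem{Yang} Y. Yang, Refined solutions of time inhomogeneous optimal stopping
games via Dirichlet form, arXiv:1304.6073 (2013). A revised version appeared in
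\emph{Probab. Math. Statist.} 34 (2014), 253--271. All statement numbers and
comments above refer to the arXiv text.

\bibitem{Zab} J. Zabczyk, Stopping games for symmetric Markov processes,
\emph{Probab. Math. Statist.} 4 (1984), 185--196.

\end{thebibliography}

\end{document}
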